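# Online Multiaccuracy with Independent Covariates: Optimal Guarantees by Path Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** While sequential forecasts can be made unbiased on many overlapping subpopulations at once, the standard guarantees let the cumulative bias grow like $\sqrt T$ over $T$ rounds. This rate is unavoidable for adversarial covariates, and even the true probabilities incur it. We determine the optimal rate when the covariates are i.i.d. from an arbitrary unknown distribution and the outcomes remain adversarial. For test functions spanning a space of dimension $k$, it is $k^{2/3}T^{1/3}$ up to logarithmic factors. We also determine what unbiasedness costs in accuracy. For every bias budget $D$ between $k^{2/3}T^{1/3}$ and $\sqrt{kT}$, the optimal squared-loss regret against a given baseline is $k^3T^2/D^4$, again up to logarithmic factors. Our forecaster is deterministic and adapts the greedy path-following mechanism used to quantize neural networks. The matching lower bounds hold even for randomized forecasters that know the covariate distribution and are told the true probability of every outcome.

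## 1. Introduction

Probability forecasts guide decisions in medicine, lending and many other fields. A model that is accurate on average may nevertheless be systematically wrong on a subpopulation, and its errors may change after deployment. It is therefore common to correct a model's forecasts online, as outcomes arrive. A standard goal for this correction is *multiaccuracy* [12, 15], which asks that the residuals be uncorrelated with every function in a class $\mathcal H$.

In round $t$, a forecaster sees a covariate $x_t$ and a baseline forecast $b_t\in[0,1]$. It announces $p_t\in[0,1]$ and then observes $y_t\in[0,1]$. Its multiaccuracy error and its regret are

$$
\mathrm{Err}_T:=\sup_{h\in\mathcal H}\Big|\sum_{t=1}^T h(x_t)(y_t-p_t)\Big|,\qquad
\mathrm{Reg}_T:=\sum_{t=1}^T\big[(y_t-p_t)^2-(y_t-b_t)^2\big].
$$

Two cases are well understood. Without covariates, feeding past errors back into the forecast keeps $\mathrm{Err}_T$ bounded. With adversarial covariates, two real-valued tests already force $\mathrm{Err}_T\gtrsim\sqrt T$. Between them lies the *hybrid* model [16], in which individuals are sampled from a fixed population and nothing is assumed about their outcomes. We ask whether the $\sqrt T$ rate can be beaten in this model, by how much, and at what cost in regret.

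### 1.1. Related Work

Vovk [20] obtains error $O(\sqrt T)$ for the unit ball of a reproducing kernel Hilbert space with bounded kernel. The method of Gupta et al. [10] gives $O(\sqrt{T\log|\mathcal H|})$ for finite classes. Angelopoulos, Jordan and Tibshirani [3] study online debiasing as an instance of *gradient equilibrium*, and obtain bounded cumulative bias in the absence of covariates. Ramalingam, Kiyani and Roth [18] prove a $\sqrt T$ bound for the quantile analogue with general group functions. For $K$ binary groups one can also debias each intersection separately, but the resulting bound is $2^K$. We know of no earlier guarantee in the hybrid model that holds for all covariate distributions, is polynomial in the dimension, and is $o(\sqrt T)$.

In online vector balancing, polylogarithmic discrepancy is possible for stochastic or oblivious inputs [2, 4]. There, every vector is added in full, with a sign chosen by the algorithm. A forecaster has less control, since the outcome can make the residual vanish exactly when it would have been useful. Our lower bound shows that this changes the rate.

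Qiao and Zheng [17] showed that deliberately offsetting past errors can beat truthful forecasting in calibration distance. Ji and Gu [14] proved that the worst-case rate for that measure is nevertheless $\sqrt T$. Hu, Tian and Yang [13] give optimal guarantees for calibration combined with regret against a baseline. In these works the tests depend on the forecast, whereas ours depend on the covariate.

### 1.2. Contribution

Our starting point is the analysis by Zhang, Zhou and Saab [21] of greedy path-following quantization (GPFQ), a method introduced by Lybrand and Saab [19]. We carry it over to forecasting and obtain three results. Below, $\widetilde O$ hides powers of $\log T$.

**1.** For every class $\mathcal H$ of dimension $k$ and every unknown covariate distribution, a deterministic forecaster achieves, with high probability,

$$
\mathrm{Err}_T=\widetilde O\big(k^{2/3}T^{1/3}\big).
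$$

The bound improves to $\widetilde O((KT)^{1/3})$ for $K$ overlapping groups, and to $\widetilde O(T^{1/3})$ for the Gaussian kernel in fixed dimension.

**2.** For any larger budget $D$, the same forecaster achieves

$$
\mathrm{Err}_T=\widetilde O(D),\qquad \mathrm{Reg}_T=\widetilde O\big(1+k^3T^2/D^4\big).
$$

In particular, error and regret can both be $\widetilde O(k^{3/5}T^{2/5})$. These two results are proved in Section 3.

**3.** In Section 4 we show that the rate and the whole tradeoff are optimal in $k$, $T$ and $D$, up to logarithmic factors. The exponents of $T$ and $D$ are already optimal for $O(\log T)$ binary groups.

The main new ingredient is a potential, built from a few observed covariates, that removes the need for any anti-concentration assumption. It draws on several known ideas: zonotopes in balancing games [5], hyperbolic cosine potentials [4, 8], leverage scores computed from a uniform subsample [7], and the elliptical potential argument [1]. Our lower bound combines the nearly orthogonal inputs used against vector balancing [11] with outcomes that depend on the running residual, as in [14].

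## 2. Preliminaries

We first fix the model. We then recall GPFQ and derive our forecaster from it.

### 2.1. Notation

Logarithms are natural unless marked otherwise, $[n]:=\{1,\dots,n\}$, and $\mathcal Q(z):=\min\{1,\max\{0,z\}\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The horizon $T\ge3$ is known.

Let $\mathcal F_t$ be the $\sigma$-algebra describing the first $t$ rounds. We assume that $x_t$ is independent of $\mathcal F_{t-1}$ and has an unknown law $\mu$. An adversary picks $b_t$ and $y_t$, which may be any $\mathcal F_t$-measurable variables in $[0,1]$. In particular, $y_t$ may depend on $x_t$ and $p_t$.

The class $\mathcal H$ consists of measurable functions with values in $[-1,1]$. Its *dimension* is the dimension $k$ of its linear span, and we assume $1\le k\le T$. Given a basis $\phi=(\phi_1,\dots,\phi_k)$ of the span, we identify each $h$ with its coefficient vector, so that $h(x)=\langle h,\phi(x)\rangle$. Let $\mathcal B\subset\mathbb R^k$ be the closed convex hull of $\pm\mathcal H$, and set

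$$
\|v\|_{\mathcal H}:=\max_{a\in\mathcal B}\langle a,v\rangle,\qquad X_t:=\phi(x_t).
$$

Then $\|X_t\|_{\mathcal H}\le1$ and $\mathrm{Err}_t=\|\sum_{j\le t}(y_j-p_j)X_j\|_{\mathcal H}$. By John's theorem for symmetric convex bodies, we may choose the basis so that

$$
\|v\|_{\mathcal H}\le\|v\|_2\le\sqrt k\,\|v\|_{\mathcal H}\qquad\text{for all }v\in\mathbb R^k. \tag{1}
$$

A *$\rho$-smoothing* of $\mathcal H$ is a differentiable convex function $F:\mathbb R^k\to[0,\infty)$ with $F(0)=0$ such that, for all $v,z$,

$$
\nabla F(v)\in\mathcal B,\qquad F(v)\ge\|v\|_{\mathcal H}-1,\qquad
F(v+z)\le F(v)+\langle\nabla F(v),z\rangle+\rho\|z\|_{\mathcal H}^2. \tag{2}
$$

Lemma A.1 recalls the standard constructions. One can always take $\rho=k$. One can take $\rho=\log(3|\mathcal H|)$ if $\mathcal H$ is finite, and $\rho=1$ if $\mathcal B$ is the Euclidean unit ball.

### 2.2. From GPFQ to Forecasting

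GPFQ replaces weights $w_t$ by quantized weights $q_t$ while tracking the error $u_t=u_{t-1}+(w_t-q_t)X_t$. It obtains $q_t$ by rounding $w_t+\langle X_t,u_{t-1}\rangle/\|X_t\|_2^2$ to a bounded alphabet. The analysis in [21] rests on two observations. First, a step at which the quantizer saturates cannot increase $\|u_t\|_2$. Second, a fresh random $X_t$ is usually far from orthogonal to $u_{t-1}$, and so allows old error to be cancelled. An exponential moment bound then controls the process.

We let outcomes play the role of weights, forecasts that of quantized weights, and $[0,1]$ that of the alphabet. Two difficulties arise. The "weight" $y_t$ is revealed only after $p_t$ is chosen. Moreover, an arbitrary $\mu$ may put most of its mass near the hyperplane $u_{t-1}^\perp$.

The following heuristic shows the effect of the first difficulty. If $\|X_t\|_2=1$ and $p_t=\mathbf 1\{\langle u_{t-1},X_t\rangle>0\}$, then $\|u_t\|_2^2$ can increase only when $|\langle u_{t-1},X_t\rangle|<1/2$. On the uniform circle this has probability of order $1/\|u_{t-1}\|_2$, which suggests $\|u_T\|_2^3\approx T$.

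To handle the second difficulty, we replace the Euclidean energy by one adapted to $\mu$. Given a budget $D$, put $N:=\lceil D/\log T\rceil$ and $\beta:=1/T$. We call $X_1,\dots,X_N$ the *anchors* and define

$$
\Phi(u):=\min_{\lambda\in\mathbb R^N}\Big\{\beta\sum_{i=1}^N(\cosh\lambda_i-1)+D\,F\Big(\frac{u-\sum_{i=1}^N\lambda_iX_i}{D}\Big)\Big\}. \tag{3}
$$

Thus error that is a moderate combination of anchors is cheap. The objective is coercive and strictly convex, so its minimizer $\lambda(u)$ is unique. Clearly $\Phi\ge0$ and $\Phi(0)=0$. The feedback direction is

$$
a(u):=\nabla F\Big(\frac{u-\sum_i\lambda_i(u)X_i}{D}\Big)\in\mathcal B. \tag{4}
$$

> **Algorithm 1: Path-following forecaster**
>
> **Input:** a $\rho$-smoothing $F$, an error budget $D$, a regret budget $R$.
>
> **Stage I (anchors).** For $t=1,\dots,N$, announce $p_t=b_t$ and store $X_t$.
>
> **Stage II (path following).** Set $u=0$ and $\kappa=\kappa_0:=R/(2D)$. For $t=N+1,\dots,T$:
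>
> 1. Set $a_t=a(u)$ and announce $p_t=\mathcal Q\big(b_t+\kappa\langle a_t,X_t\rangle\big)$.
> 2. Observe $y_t$ and update $u\leftarrow u+(y_t-p_t)X_t$.
> 3. If $\Phi(u)\ge3D$, reset $u\leftarrow0$ and double $\kappa$.

Each round requires one smooth, strongly convex minimization in $N$ variables, which we take to be solved exactly.

## 3. Theoretical Results for the Path-Following Forecaster

We begin with a bound in terms of the smoothing constant $\rho$, and then apply it to specific classes.

### 3.1. Arbitrary Covariate Distributions

**Theorem 3.1 (Error and regret).** *Let $F$ be a $\rho$-smoothing of $\mathcal H$ with $1\le\rho\le k$. Let $\delta\in(0,1)$ and $\Lambda:=(k\log T+\log(1/\delta))\log T$. Suppose that*

$$
8(\rho\Lambda T)^{1/3}\le D\le T,\qquad R\ge\max\Big\{1,\ 2^{16}\,\frac{\rho\Lambda^2T^2}{D^4}\Big\}. \tag{5}
$$

*Then, for every $\mu$ and every adversary, Algorithm 1 satisfies*

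$$
\mathrm P\Big(\max_{t\le T}\mathrm{Err}_t\le24D\log T\ \text{ and }\ \max_{t\le T}\mathrm{Reg}_t\le R\Big)\ge1-\delta .
$$

The restriction $D\le T$ is harmless, since $p_t=b_t$ has error at most $T$ and no regret.

*Proof.* Since $\rho\le k\le\min\{\Lambda,T\}$, condition (5) gives $D\ge\max\{8,\rho,\log T\}$. Also $N\le T$. For $a\in\mathcal B$ and $X\in\mathbb R^k$, define

$$
\begin{aligned}
I_a(X)&:=\{i\in[N]:|\langle a,X_i\rangle|\le|\langle a,X\rangle|+2\beta\},\\
\ell_a(X)&:=\min\Big\{1,\ X^\top\Big(\beta I+\sum_{i\in I_a(X)}X_iX_i^\top\Big)^{-1}X\Big\}.
\end{aligned} \tag{6}
$$

In words, $\ell_a(X)$ is the leverage of $X$ relative to the anchors that lie at least about as close to $a^\perp$ as $X$ does. It takes the place of the angle between $X_t$ and $u_{t-1}$ in [21].

Write $\ell_t:=\ell_{a_t}(X_t)$ and $r_t:=(y_t-p_t)^2-(y_t-b_t)^2$. If $u$ and $\kappa$ are the values at the start of round $t>N$, then Lemma A.4 gives

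$$
\frac{r_t}{2\kappa}+\Phi\big(u+(y_t-p_t)X_t\big)-\Phi(u)\le\omega\,\ell_t,\qquad \omega:=\frac{3\rho}{D}+\sqrt{\frac\rho R}. \tag{7}
$$

We first bound the sum of the right-hand sides. Let $\Lambda_0:=k\log T+\log(1/\delta)$. The anchors and $a_t$ are $\mathcal F_{t-1}$-measurable, and $x_t$ is independent of $\mathcal F_{t-1}$. Hence

$$
\bar\ell_t:=\mathbb E(\ell_t\mid\mathcal F_{t-1})=\int\ell_{a_t}(\phi(x))\,d\mu(x). \tag{8}
$$

By Lemma B.1, with probability at least $1-\delta/2$ we have $\bar\ell_t\le33\Lambda_0/N$ for all $t>N$. Since $e^z\le1+2z$ on $[0,1]$, we also have $\mathbb E(e^{\ell_t}\mid\mathcal F_{t-1})\le e^{2\bar\ell_t}$. Iterating gives $\mathbb E\exp\big(\sum_{t>N}(\ell_t-2\bar\ell_t)\big)\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
\sum_{t>N}\ell_t\le\frac{66\Lambda_0T}{N}+\log\frac2\delta\le\frac{67\Lambda_0T}{N}\le\frac{67\Lambda T}{D}.
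$$

We work on this event from now on. By (5),

$$
\omega\sum_{t>N}\ell_t\le\frac{201\rho\Lambda T}{D^2}+\frac{67\Lambda T}{D}\sqrt{\frac\rho R}\le\Big(\frac{201}{512}+\frac{67}{256}\Big)D\le D. \tag{9}
$$

Next we bound the regret. Let *phase $j$* consist of the rounds of Stage II with gain $\kappa_j:=2^j\kappa_0$, and call it *complete* if it ends with a reset. Consider any initial segment of phase $j$. Let $\mathrm{Reg}^{(j)}$ be the sum of $r_t$ over the segment, and let $u$ be the residual at its end, before any reset. Summing (7) and using (9) gives

$$
\mathrm{Reg}^{(j)}\le2\kappa_j\big(D-\Phi(u)\big). \tag{10}
$$

So every initial segment has regret at most $2\kappa_jD$, and a complete phase has regret at most $-4\kappa_jD$. Stage I contributes no regret. If round $t$ lies in phase $0$, then $\mathrm{Reg}_t\le2\kappa_0D=R$. If it lies in phase $J\ge1$, then $\mathrm{Reg}_t\le2\kappa_JD-4\kappa_{J-1}D=0$.

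Finally we bound the error. As $r_t\ge-1$, phase $j$ can be complete only if $2^{j+1}R=4\kappa_jD\le T$. Since $R\ge1$, there are at most $1+\log_2T$ phases. Before each update $\Phi(u)<3D$, so after it $\Phi(u)\le3D+2$ by Lemma A.2(2). Lemma A.2(1) then shows that, throughout each phase,

$$
\|u\|_{\mathcal H}\le4D+2+N\log(3T)\le6D+2+2\log T\le9D.
$$

Stage I contributes at most $N\le2D$. By the triangle inequality,

$$
\mathrm{Err}_t\le2D+9D(1+\log_2T)\le24D\log T. \qquad\square
$$

In the following examples we take $\delta=1/T$, so that $\Lambda\le2k\log^2T$. Error and regret never exceed $T$, so the bounds also hold in expectation after adding $1$.

#### 3.1.1. Classes of Dimension $k$

Take $\rho=k$. The smallest admissible $D$ gives

$$
\mathrm{Err}_T\lesssim k^{2/3}T^{1/3}\log^{5/3}T .
$$

Every admissible $D$ gives

$$
\mathrm{Err}_T\lesssim D\log T,\qquad\mathrm{Reg}_T\lesssim1+\frac{k^3T^2\log^4T}{D^4}. \tag{11}
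$$

The baseline may be the output of any other online algorithm. Its squared-loss guarantee is then inherited up to the regret in (11).

#### 3.1.2. Overlapping Groups

Let $\mathcal H$ consist of $K\le T$ functions, binary or not. Then $k\le K$, and we may take $\rho=\min\{k,\log(3K)\}$. The smallest admissible $D$ gives $\mathrm{Err}_T\lesssim(KT)^{1/3}\log^2T$. A larger budget $D$ costs regret $\widetilde O(1+K^2T^2/D^4)$. No assumption is made on the sizes or overlaps of the groups.

#### 3.1.3. The Gaussian Kernel

Let the covariates lie in the unit ball of $\mathbb R^n$, with $n$ fixed. Let $\mathcal H$ be the unit ball of the Hilbert space with kernel $e^{-\|x-x'\|_2^2/2}$. Its features are $e^{-\|x\|_2^2/2}x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$. The features of degree at least $J$ have total squared norm

$$
e^{-\|x\|_2^2}\sum_{j\ge J}\frac{\|x\|_2^{2j}}{j!}\le\frac1{J!}.
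$$

For some $J\lesssim\log T$ this is at most $T^{-2}$, so discarding these features changes the error by at most $1$. The remaining class has $k\le J^n$ and $\rho=1$. Hence $\mathrm{Err}_T=\widetilde O(T^{1/3})$.

**Remark 3.2.** Independence of the later covariates is used only in (8). Suppose instead that they are chosen adaptively, with conditional densities at most $1/\sigma$ with respect to $\mu$, as in [11]. If the anchors are sampled from $\mu$ in advance, the same proof gives Theorem 3.1 with $\Lambda/\sigma$ in place of $\Lambda$.

## 4. Lower Bounds and Optimality

We now show that the bounds of Section 3.1.1 are sharp up to logarithms. Let $\mu$ be uniform on $[m]\times\mathbb S^1$, a union of $m$ unit circles, and let

$$
\mathcal H_m:=\big\{(j,e)\mapsto\langle a_j,e\rangle:\ a_1,\dots,a_m\in\mathbb R^2,\ \|a_j\|_2\le1\big\}.
$$

This class has dimension $k=2m$. Writing $x_t=(j_t,e_t)$, we have

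$$
\mathrm{Err}_t=\sum_{j=1}^m\|u_t^{(j)}\|_2,\qquad u_t^{(j)}:=\sum_{i\le t:\ j_i=j}(y_i-p_i)e_i .
$$

### 4.1. Uniformly Distributed Covariates

**Theorem 4.1 (Lower bounds).** *Let $T\ge256m$. Suppose that a possibly randomized forecaster satisfies $\mathbb E\,\mathrm{Err}_T\le D$ against every adversary, for the above $\mu$ and $\mathcal H_m$.*

*(a) We have $D\ge m^{2/3}T^{1/3}/12$.*

*(b) If $D\le\sqrt{mT}/15$, then some adversary forces $\mathbb E\,\mathrm{Reg}_T\ge2^{-19}m^3T^2/D^4$.*

*The adversaries used have binary outcomes, do not see the current forecast, and reveal the true conditional mean of $y_t$ as the baseline $b_t$.*

*Proof.* Put $L:=\max\{1,2D/m\}$ and fix $w\in(0,L]$. Call circle $j$ *active* if its current residual has norm at most $L$. In round $t$, let $u:=u_{t-1}^{(j_t)}$. The adversary acts as follows.

- If circle $j_t$ is active and $|\langle u,e_t\rangle|\le w$, it sets $b_t=1/2$ and draws $y_t$ by a fresh fair coin. We call this a *coin round*.
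- Otherwise, it sets $b_t=y_t=\mathbf 1\{\langle u,e_t\rangle\ge0\}$.

In a round of the second kind, $(y_t-p_t)\langle u,e_t\rangle\ge0$ because $p_t\in[0,1]$. So the norm of the residual does not decrease, and the regret increment $(y_t-p_t)^2$ is nonnegative. In particular, an inactive circle stays inactive.

At most $\mathrm{Err}_T/L$ circles are inactive at time $T$, and $D/L\le m/2$. Hence the expected number of active circles is at least $m/2$ at all times. If $\|u\|_2\le L$ and $e$ is uniform on $\mathbb S^1$, then

$$
\mathrm P(|\langle u,e\rangle|\le w)\ge\frac2\pi\arcsin\frac wL\ge\frac{2w}{\pi L}.
$$

The expected number $n$ of coin rounds therefore satisfies

$$
n\ge\frac{Tw}{\pi L}. \tag{12}
$$

Consider the truncated energy $W_t:=\sum_j\min\{\|u_t^{(j)}\|_2,L+1\}^2$. We have $W_T\le(L+1)\mathrm{Err}_T$, so $\mathbb EW_T\le2LD\le mL^2$. Rounds of the second kind do not decrease $W_t$.

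In a coin round, the truncation has no effect on circle $j_t$. Put $d_t:=p_t-1/2$. Averaging over the coin, the regret increases by $d_t^2$ and the energy increases by

$$
-2d_t\langle u,e_t\rangle+\tfrac14+d_t^2\ \ge\ \tfrac14-2w|d_t| .
$$

It follows that

$$
mL^2\ge\frac n4-2w\,\mathbb E\sum_{\text{coin }t}|d_t|,\qquad
\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\sum_{\text{coin }t}d_t^2. \tag{13}
$$

(a) Take $w=1/8$. Since $|d_t|\le1/2$, inequalities (12) and (13) give $mL^2\ge n/8\ge T/(64\pi L)$. Thus $L^3\ge T/(64\pi m)>1$, which forces $L=2D/m$. The claim follows from $2(64\pi)^{1/3}<12$.

(b) By part (a), $L=2D/m$. Take $w=16\pi mL^3/T$. The hypothesis on $D$ gives $16\pi mL^2=64\pi D^2/m\le T$, so $w\le L$. Now (12) gives $n\ge16mL^2$. Using $2w|d_t|\le\frac18+8w^2d_t^2$ in (13), we obtain

$$
mL^2\ge\frac n8-8w^2\,\mathbb E\,\mathrm{Reg}_T\ge2mL^2-8w^2\,\mathbb E\,\mathrm{Reg}_T .
$$

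Therefore

$$
\mathbb E\,\mathrm{Reg}_T\ge\frac{mL^2}{8w^2}=\frac{m^3T^2}{2^{15}\pi^2D^4}\ge2^{-19}\,\frac{m^3T^2}{D^4}. \qquad\square
$$

#### 4.1.1. Binary Groups

Take $m=1$ and $J=\lceil\log_2T\rceil$. Let $\mathcal G$ consist of the constant function $1$ and, for each of the two coordinates $z$ of $e$, the first $J$ binary digits $B_1,\dots,B_J$ of $(1+z)/2$. Then

$$
\Big|z+1-2\sum_{i=1}^J2^{-i}B_i\Big|\le\frac2T .
$$

Consequently, the errors for the two classes satisfy $\mathrm{Err}_T^{\mathcal H_1}\le\sqrt2\,(3\,\mathrm{Err}_T^{\mathcal G}+2)$. For large $T$, both parts of Theorem 4.1 with $m=1$ thus hold, with different constants, for these $2J+1$ binary groups. This matches Section 3.1.2 up to logarithmic factors.

#### 4.1.2. Adversarial Covariates

Randomness of the covariates is essential in Theorem 3.1. An adversary that controls them can cycle through the circles, pick $e_t\perp u_{t-1}^{(j_t)}$, and take $y_t\in\{0,1\}$ with $|y_t-p_t|\ge1/2$. This classical argument gives $\mathrm{Err}_T\ge\frac m2\sqrt{\lfloor T/m\rfloor}$, which is of order $\sqrt{kT}$.

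**Remark 4.2.** Theorems 3.1 and 4.1 determine the minimax tradeoff over classes of any dimension $k\ge2$, up to logarithms. (For odd $k$, add one test to $\mathcal H_{\lfloor k/2\rfloor}$.) They do not determine the exact logarithmic factors, or the best dependence on $K$ in Section 3.1.2 when $K$ is a power of $T$.

## Appendix A. Useful Lemmata

The first lemma is standard; see [6, 9].

**Lemma A.1.** *Every class of dimension $k$ has a $k$-smoothing. It has a $1$-smoothing if $\mathcal B$ is the Euclidean unit ball, and a $\log(3K)$-smoothing if $|\mathcal H|=K$.*

*Proof.* Let $F(v):=\max_{a\in\mathcal B}(\langle a,v\rangle-\|a\|_2^2)$. By (1), $\mathcal B$ lies in the Euclidean unit ball. So $F$ is convex, $F(0)=0$, and $F(v)\ge\max\{0,\|v\|_{\mathcal H}-1\}$. If $a$ is the maximizer at $v$, strong concavity gives $\langle a',v\rangle-\|a'\|_2^2\le F(v)-\|a'-a\|_2^2$ for all $a'\in\mathcal B$. Hence

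$$
0\le F(v+z)-F(v)-\langle a,z\rangle\le\sup_{a'}\big(\langle a'-a,z\rangle-\|a'-a\|_2^2\big)\le\tfrac14\|z\|_2^2 .
$$

Thus $\nabla F(v)=a$, and the first two claims follow using (1).

For the third claim, let $\rho=\log(3K)$ and

$$
F(v):=\frac1\rho\log\Big(\frac1K\sum_{h\in\mathcal H}\cosh(\rho\langle h,v\rangle)\Big).
$$

Then $F(0)=0$ and $F(v)\ge\max\{0,\|v\|_{\mathcal H}-\log(2K)/\rho\}$. The gradient is the mean of a probability distribution on $\pm\mathcal H$. The second derivative in direction $z$ is $\rho$ times the variance of $\langle h,z\rangle$ under that distribution, so it lies in $[0,\rho\|z\|_{\mathcal H}^2]$. $\square$

For the rest of the appendices we assume the hypotheses of Theorem 3.1 and put $\eta:=\rho/D$. Note that $\beta\le\eta\le1$.

**Lemma A.2.** *Let $u\in\mathbb R^k$, $\|X\|_{\mathcal H}\le1$ and $|c|\le1$. Put $a=a(u)$, $s=\langle a,X\rangle$ and $\ell=\ell_a(X)$. Then the following hold.*

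1. $\|u\|_{\mathcal H}\le\Phi(u)+D+N\log(3T)$.
2. $\Phi(u+cX)-\Phi(u)\le cs+c^2\eta$.
3. *If $\ell<1$, then* $\Phi(u+cX)-\Phi(u)\le cs+c^2\ell\,(|s|+3\beta)$.

*Proof.* Write $\lambda=\lambda(u)$ and $v=u-\sum_i\lambda_iX_i$. The first-order condition in (3) reads

$$
\beta\sinh\lambda_i=\langle a,X_i\rangle,\qquad\text{and hence}\qquad\beta\cosh\lambda_i\le|\langle a,X_i\rangle|+\beta. \tag{14}
$$

Since $|\langle a,X_i\rangle|\le1$, we get $|\lambda_i|\le\operatorname{arsinh}T\le\log(3T)$. By (2), $\|v\|_{\mathcal H}\le DF(v/D)+D\le\Phi(u)+D$. The triangle inequality proves part 1.

Now take any representation $X=\sum_i\xi_iX_i+\zeta$ with all $|\xi_i|\le1$. We bound $\Phi(u+cX)$ by using $\lambda+c\xi$ in (3). The argument of $F$ then becomes $(v+c\zeta)/D$. For $|z|\le1$ we have $e^z\le1+z+z^2$, and so

$$
\cosh(\lambda_i+z)\le\cosh\lambda_i+z\sinh\lambda_i+z^2\cosh\lambda_i .
$$

By (2) and (14), the first-order terms add up to $c\langle a,\sum_i\xi_iX_i+\zeta\rangle=cs$, and

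$$
\Phi(u+cX)-\Phi(u)\le cs+c^2\Big(\sum_i\xi_i^2\big(|\langle a,X_i\rangle|+\beta\big)+\eta\|\zeta\|_{\mathcal H}^2\Big). \tag{15}
$$

Taking $\xi=0$ and $\zeta=X$ proves part 2.

For part 3, let $M:=\beta I+\sum_{i\in I_a(X)}X_iX_i^\top$. Set $\xi_i:=X_i^\top M^{-1}X$ for $i\in I_a(X)$, set $\xi_i:=0$ otherwise, and let $\zeta:=\beta M^{-1}X$. Expanding $X=MM^{-1}X$ and $\ell=X^\top M^{-1}MM^{-1}X$ gives

$$
X=\sum_i\xi_iX_i+\zeta,\qquad \sum_i\xi_i^2+\frac{\|\zeta\|_2^2}{\beta}=\ell<1 .
$$

In particular $|\xi_i|\le1$. For $i\in I_a(X)$ we have $|\langle a,X_i\rangle|+\beta\le|s|+3\beta$. By (1), we also have $\eta\|\zeta\|_{\mathcal H}^2\le\|\zeta\|_2^2\le(|s|+3\beta)\|\zeta\|_2^2/\beta$. Substituting these bounds into (15) completes the proof. $\square$

The next lemma is the forecasting counterpart of the observation in [21] that saturation does no harm.

**Lemma A.3.** *Let $b,y\in[0,1]$, $\kappa>0$, $s\in\mathbb R$ and $p=\mathcal Q(b+\kappa s)$. Put $c=y-p$ and $r=(y-p)^2-(y-b)^2$. Then*

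$$
\frac r{2\kappa}+cs\le-\frac{c^2}2\min\{\kappa s^2,|s|\}.
$$

*Proof.* Let $\tau:=\kappa s$ and $\Delta:=p-b$, and let $o:=\tau-\Delta$ be the amount removed by clipping. Since $b\in[0,1]$, we have $|\Delta|+|o|=|\tau|$ and $|\Delta|\le1$. If $o>0$, then $p=1$ and $c\le0$. If $o<0$, then $p=0$ and $c\ge0$. In all cases $co=-|c||o|$. As $r=-2c\Delta-\Delta^2$ and $|c|\le1$,

$$
\frac r2+c\tau=-\frac{\Delta^2}2-|c||o|\le-c^2\Big(\frac{\Delta^2}2+|\tau|-|\Delta|\Big).
$$

The expression in parentheses is nonincreasing in $|\Delta|\in[0,\min\{1,|\tau|\}]$. It is therefore at least $\tau^2/2$ when $|\tau|\le1$, and at least $|\tau|-\frac12\ge|\tau|/2$ otherwise. Dividing by $\kappa$ gives the claim. $\square$

**Lemma A.4.** *Inequality (7) holds in every round of Stage II.*

*Proof.* Put $s=\langle a_t,X_t\rangle$, $\ell=\ell_t$ and $c=y_t-p_t$, and let $Z$ be the left-hand side of (7). Lemmas A.2(2) and A.3 give $Z\le\eta$. If $\ell>1/2$, it follows that $Z\le2\eta\ell\le\omega\ell$.

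Suppose that $\ell\le1/2$. Lemmas A.2(3) and A.3 give

$$
Z\le c^2\Big(3\beta\ell+\ell|s|-\tfrac12\min\{\kappa s^2,|s|\}\Big)\le3\beta\ell+\frac{\ell^2}{2\kappa},
$$

because $\ell|s|-|s|/2\le0$ and $\ell|s|-\kappa s^2/2\le\ell^2/(2\kappa)$. We combine this with $Z\le\eta$ and bound the minimum of two numbers by their geometric mean:

$$
Z\le3\beta\ell+\min\Big\{\eta,\frac{\ell^2}{2\kappa}\Big\}\le\Big(3\beta+\sqrt{\frac\eta{2\kappa}}\Big)\ell .
$$

Since $\beta\le\eta=\rho/D$ and $\kappa\ge R/(2D)$, this is at most $\omega\ell$. $\square$

## Appendix B. Theoretical Analysis for the Anchors

This section proves the distribution-free estimate used in Theorem 3.1. It must hold uniformly in $a$, because the adversary can steer $a_t$ after seeing the anchors.

**Lemma B.1.** *Let $\Lambda_0=k\log T+\log(1/\delta)$. For every $\mu$, with probability at least $1-\delta/2$ over the anchors,*

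$$
\int\ell_a(\phi(x))\,d\mu(x)\le\frac{33\Lambda_0}{N}\qquad\text{for all }a\in\mathcal B .
$$

*Proof.* First fix $a\in\mathcal B$. Let $V_1,\dots,V_N$ be the anchors, and let $V_{N+1},\dots,V_{2N}$ be further independent copies of $\phi(x)$, $x\sim\mu$. For $S\subseteq[2N]$, define

$$
G_a(S,X):=\min\Big\{1,\ X^\top\Big(\beta I+\sum_{i\in S:\ |\langle a,V_i\rangle|\le|\langle a,X\rangle|}V_iV_i^\top\Big)^{-1}X\Big\}.
$$

Put $\bar G_a:=\int G_a([N],\phi(x))\,d\mu(x)$ and $Y(S):=\sum_{j\in[2N]\setminus S}G_a(S,V_j)$. Given the anchors, $Y([N])$ has mean $N\bar G_a$.

Let $S^*$ be a uniformly random subset of $[2N]$, independent of the vectors. By exchangeability, the law of $Y(S)$ is the same for all $S$ of size $N$. Moreover, $\mathrm P(|S^*|=N)\ge1/(2N+1)\ge T^{-2}$. Together with Jensen's inequality, this gives

$$
\mathbb E\,e^{N\bar G_a/3}\le\mathbb E\,e^{Y([N])/3}\le T^2\,\mathbb E\,e^{Y(S^*)/3}. \tag{16}
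$$

Now condition on $V_1,\dots,V_{2N}$, and relabel them so that $|\langle a,V_j\rangle|$ is nondecreasing in $j$. The indicators $\varepsilon_j:=\mathbf 1\{j\in S^*\}$ remain independent fair bits. Define

$$
M_j:=\beta I+\sum_{i\le j}\varepsilon_iV_iV_i^\top,\qquad g_j:=\min\{1,V_j^\top M_{j-1}^{-1}V_j\}.
$$

Adding positive semidefinite terms to a positive definite matrix decreases its inverse. Hence $Y(S^*)\le\sum_j(1-\varepsilon_j)g_j$.

The complementary sum is bounded deterministically. Indeed, $\det M_j=(1+\varepsilon_jV_j^\top M_{j-1}^{-1}V_j)\det M_{j-1}$, and $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$. By (1), $\operatorname{tr}M_{2N}\le k(\beta+2N)$, so $\det M_{2N}\le(\beta+2N)^k$. Therefore

$$
\sum_j\varepsilon_jg_j\le2\log\frac{\det M_{2N}}{\det M_0}\le2k\log(1+2NT)\le6k\log T. \tag{17}
$$

Each $g_j$ lies in $[0,1]$ and depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$. The convex function $z\mapsto\frac12(e^{z/3}+e^{-z})$ is at most $1$ at $z=0$ and $z=1$, and hence on $[0,1]$. Averaging over the bits one at a time, starting from the last, we obtain

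$$
\mathbb E\exp\Big(\frac13\sum_j(1-\varepsilon_j)g_j-\sum_j\varepsilon_jg_j\Big)\le1 .
$$

With (16) and (17), this yields $\mathbb E\,e^{N\bar G_a/3}\le T^{6k+2}\le T^{8k}$. By Markov's inequality,

$$
\mathrm P\Big(\bar G_a>\frac{33\Lambda_0}N\Big)\le T^{8k}e^{-11\Lambda_0}\le\delta\,T^{-3k}. \tag{18}
$$

It remains to pass to all $a$. By the usual volume argument, there is a set $\mathcal N\subset\mathcal B$ of size at most $(1+2/\beta)^k\le T^{2k}$ such that every $a\in\mathcal B$ satisfies $a-a'\in\beta\mathcal B$ for some $a'\in\mathcal N$. By (18), with probability at least $1-\delta T^{-k}\ge1-\delta/2$, we have $\bar G_{a'}\le33\Lambda_0/N$ for all $a'\in\mathcal N$.

For such a pair $a,a'$, we have $|\langle a-a',X\rangle|\le\beta$ whenever $\|X\|_{\mathcal H}\le1$. So every anchor with $|\langle a',X_i\rangle|\le|\langle a',X\rangle|$ has its index in $I_a(X)$. It follows that $\ell_a(\phi(x))\le G_{a'}([N],\phi(x))$ for all $x$. Integrating against $\mu$ completes the proof. $\square$
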